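# Beyond Affine Decision Diagrams: A Schwarzian Dichotomy for Marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine algebraic decision diagrams (AADDs) can be marginalized because their edge maps commute with expectation. We determine which nonlinear maps can be added. Fix finitely many polynomial-time computable gates, each either analytic on a compact box or univariate, continuous and piecewise analytic. Diagrams may apply these gates to subdiagrams on disjoint variables, with affine rescalings of either sign that keep every operation inside $[0,1]$. If every gate is analytic and satisfies $2\varphi'\varphi'''\ge 3(\varphi'')^2$ in each argument, then expectations under product distributions can be computed to $k$ bits in time polynomial in $k$ and the input length. Otherwise the problem is #P-hard. For ordered diagrams, the same inequality decides unconditionally whether $k$-bit tensor-train approximations of polynomial rank always exist.

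A univariate gate and its inverse both satisfy the inequality only if they are Möbius maps. These maps give a canonical *projective* ADD that never has more nodes than the AADD, and has exponentially fewer on some logistic conditional probability tables.

## 1 Introduction

The AADD of Sanner and McAllester [1] extends the algebraic decision diagram [2] so that additive and multiplicative functions $\mathbb B^n\to\mathbb R$ have small representations. Two ideas make it work:

1. Each node is normalized to $[0,1]$, and the normalizing map is stored on the incoming edge. Subfunctions that differ by such a map then share a node.
2. The maps are affine, so the mean of a node is determined by the means of its children.

The first idea applies to many families of maps, and larger families merge more nodes. The second appears to rule them all out, since the mean of $F$ does not determine that of $1/(1+F)$ or $\ln(1+F)$. Yet quotients and logarithms occur throughout probabilistic inference. Even one logistic conditional probability table (CPT) can require an exponential AADD.

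We show that marginalization does not require the maps to commute with expectation. What matters is the sign of the Schwarzian derivative

$$S\varphi=\frac{\varphi'''}{\varphi'}-\frac32\left(\frac{\varphi''}{\varphi'}\right)^2 .$$

For the normalized diagrams and the gates defined in Section 2, we prove the following.

- If all gates are analytic with nonnegative Schwarzian in each argument, then $k$ bits of an expectation under a product distribution can be computed in polynomial time (Theorem 5.1). This covers sums, products, quotients, logarithms and roots, away from their singularities and nested to any depth.
- Adding any other gate to the affine maps makes this problem #P-hard, even for diagrams of width one (Theorem 5.4). Examples are squaring, exponentiation, and every gate with a kink.
- Normalization divides maps out, so it uses their inverses. Möbius maps are the only univariate gates that stay on the tractable side together with their inverses (Corollary 5.6). They give a canonical diagram that can be exponentially smaller than the AADD (Lemma 2.2 and Theorem 5.7).

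We ask for $k$ bits because exact answers can be too long to write down. The function $1/(1+\sum_i2^{i-1}x_i)$ has a linear-size diagram, but its sum is the harmonic number $H_{2^n}$, whose denominator is divisible by every prime in $(2^{n-1},2^n]$. Polynomial dependence on $k$ is also what permits conditioning on evidence of exponentially small probability. Plain sampling takes time exponential in $k$.

## 2 Nonlinear Algebraic Decision Diagrams

A *gate* is a function $\varphi:[0,1]^r\to\mathbb R$ of one of two kinds:

- it is real analytic on a neighborhood of the cube; or
- $r=1$, it is continuous, and finitely many rational points cut $[0,1]$ into closed intervals, on each of which it agrees with a function analytic near that interval.

Its value at a rational point must be computable within $2^{-k}$ in time polynomial in $k$ and the length of the point. Functions on other rational boxes are rescaled to the cube.

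A *section* of a function on the cube is obtained by fixing all arguments but one at real values in $[0,1]$. A gate is *admissible* if it is analytic on a neighborhood of the cube and every section $\psi$ satisfies

$$2\psi'\psi'''\ \ge\ 3(\psi'')^2\qquad\text{on }[0,1]. \tag{1}$$

Where $\psi'\neq0$, this says that $S\psi\ge0$.

Fix a finite set $\Phi$ of gates. An *operation over $\Phi$* is a map

$$g(t_1,\dots,t_r)=c+b\,\varphi(c_1+b_1t_1,\dots,c_r+b_rt_r),$$

where $\varphi$ is in $\Phi$ or is the identity. The coefficients are rationals of either sign, and each $c_i+b_it_i$ maps $[0,1]$ into itself. Arguments with $b_i=0$ may be omitted, provided one argument remains.

Our algorithms also accept two *standard operations*, whose rational coefficients may place a singularity arbitrarily close to the domain:

- $P/Q$, where $P,Q$ are multilinear in at most two arguments and $Q>0$ on the cube;
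- $c+b\ln(c_1+b_1t)$, where $c_1+b_1t>0$ on $[0,1]$.

Diagrams are directed acyclic graphs generated by the following BNF, in which $a\in[0,1]$, $b$ and $c$ are rational:

$$F::=a\ \mid\ \mathit{if}(x,F_h,F_l)\ \mid\ g(F_1,\dots,F_r),\qquad\qquad G::=c+bF .$$

They must satisfy three constraints:

1. The variable $x$ occurs in neither $F_h$ nor $F_l$.
2. If $r\ge2$, the sets of variables in $F_1,\dots,F_r$ are nonempty and pairwise disjoint.
3. Every operation $g$ maps its whole cube into $[0,1]$.

The value $\mathit{Val}(G,\rho)$ under an assignment $\rho$ is defined by the evident recursion. We write $N$ for the number of nodes and $L$ for the bit length of the input, which lists the variables.

A diagram is *ordered* if its operations are unary and all paths respect one variable order. It is a *chain* if, in addition, both branches of every decision node lead through affine operations to the same node. AADDs are ordered diagrams over $\Phi=\emptyset$.

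A *tensor train* of rank $w$ is an expression $u^{\top}A_1(x_1)\cdots A_n(x_n)v$ with real matrices of dimensions at most $w$. Given a cut of the order, arrange the values of a function in a matrix whose rows and columns are the assignments to the two sides. For a tensor train, every such *cut matrix* has rank at most $w$.

**Projective ADDs.** A Möbius map is a nonconstant ratio of two affine functions. Call a function $\mathbb B^n\to\mathbb Q$ *normalized* if it is identically zero, or if its minimum is $0$, its maximum is $1$, and, when it takes at least three values, its second smallest value is $1/2$. For $\lambda>0$ put

$$m_\lambda(t)=\frac{\lambda t}{\lambda t+1-t}.$$

**Lemma 2.1.** *Every nonconstant $f:\mathbb B^n\to\mathbb Q$ has a unique expression $c+b\,m_\lambda(f^\circ)$ with $f^\circ$ normalized, $b,\lambda>0$, and $\lambda=1$ if $f$ takes two values. If $m$ is an increasing Möbius map with no pole in $[\min f,\max f]$, then $(m\circ f)^\circ=f^\circ$.*

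*Proof.* The map $m_\lambda$ is an increasing bijection of $[0,1]$, so $c=\min f$ and $b=\max f-\min f$. Suppose that the smallest, second smallest and largest values are $v_0<v_1<v_2$. Then $c+b\,m_\lambda(1/2)=v_1$ holds exactly when $\lambda=(v_1-v_0)/(v_2-v_1)$. Thus $f^\circ$ is the image of $f$ under the unique Möbius map sending $v_0,v_1,v_2$ to $0,\frac12,1$, which also proves the last claim. The two-valued case is immediate. ∎

For constant $f$ we set $b=0$, $\lambda=1$ and $f^\circ=0$.

Fix a variable order. The *projective ADD* (PADD) of $f$ has one node for each distinct function $(f|_\rho)^\circ$, where $\rho$ assigns a prefix of the order. A nonzero node tests the first variable on which it depends. Its two edges carry the maps that Lemma 2.1 gives for its two restrictions, and the root carries the map for $f$. By the last claim of that lemma, the edges lead to nodes of the PADD. Reading each edge map as a standard operation makes the PADD an ordered diagram.

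**Lemma 2.2.** *For a fixed order, the PADD is canonical. It has the fewest decision nodes among ordered diagrams for $f$ whose maps are constant or increasing Möbius maps. In particular, it has no more than the AADD.*

*Proof.* The definition depends only on $f$ and the order. In any competing diagram, follow a prefix assignment $\rho$ for which $f|_\rho$ is nonconstant to the first decision node $F$ whose variable is unassigned. Then $f|_\rho$ is an increasing Möbius image of the function at $F$, so $(f|_\rho)^\circ=F^\circ$. Distinct nonzero PADD nodes therefore require distinct decision nodes. ∎

## 3 Related Work

Edge-valued diagrams with additive, multiplicative and affine labels are developed in [1, 3] and compared in [4]. Recent extensions use groups of linear maps [5], or give canonical forms for tensor trains [6] and their tree-shaped analogues [7]. In all of these, a node is a linear or multilinear combination of its children and constants.

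The closest work on nonlinear operations is the atlas of Vergari et al. [8]. It studies functions that split over sums or products, and gives exact algorithms and hardness results for quotients, powers, logarithms and exponentials of circuits. Its reciprocal and logarithm algorithms require sums with disjoint supports, which AADD offsets do not provide. Our theorem instead classifies all analytic gates, under arbitrary nesting, for $k$-bit computation. We know of no earlier classification of this kind.

Van den Broeck et al. [9] prove that the mean of a logistic regression model is #P-hard to compute, by using the model to approximate a threshold. Our lower bound ends in the same way. Their weights are written in binary, whereas a PADD stores the odds ratios in binary. The weights of a PADD are thus polynomially bounded, and the two results are consistent. Rounding methods for branching programs [10] handle thresholds, but take time polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$.

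Our analytic tools come from one-dimensional dynamics. The relation between the Schwarzian and cross-ratios is classical [11]. The lenses in Section 5 are Sullivan's Poincaré neighborhoods [12], and estimates of their approximate invariance appear in [13, 14]. We prove the uniform version needed here. Polynomial approximation has been used for high-precision computation with transfer operators [15, 16] and for constructing tensor trains of smooth functions [17]. Sharpening a threshold by iterating a map with a repelling fixed point is the amplification idea used by Valiant [18].

## 4 Algorithms

### 4.1 GetNode and Apply

Each PADD node records whether it takes one, two, or more values. The smallest, second smallest and largest values of a new node are among the images of the corresponding values of its children. Hence *GetNode* can apply Lemma 2.1 with a constant number of arithmetic operations and one cache lookup.

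By Lemma 2.1, the pairs $(\lambda,F)$ name the normalized AADD nodes uniquely. The AADD edge weights and child names of $(\lambda,F)$ are found by composing $m_\lambda$ with the two edge maps of $F$. The *Apply* algorithm of [1] can therefore be run on these names. It makes the same recursive calls and has the same cache hits as on the corresponding AADDs, with a constant number of extra arithmetic operations per call.

### 4.2 Linearize

For general diagrams, we replace the value of each node by a signed combination of grid points. The grid has integer parameters $d,R,q\ge2$, chosen in Section 5.

Divide $[0,1]$ into *cells* as follows. Take $[0,2^{-R}]$ as one cell, cut each interval $[2^{-i-1},2^{-i}]$ with $1\le i<R$ into $q$ equal cells, and reflect all of these about $1/2$. In every cell take the $d+1$ Chebyshev points, which are the affine images of $\cos(j\pi/d)$ for $0\le j\le d$. Round each to a dyadic rational in $[0,1]$ within $2^{-R}$. The resulting list $T$ has $O(dRq)$ entries.

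For $y\in[0,1]$, compute a vector $\mathit{Spread}(y)\in\mathbb Q^T$ in three steps:

1. Find a rational $y'\in[0,1]$ within $2^{-R}$ of $y$, and a cell containing $y'$.
2. Evaluate at $y'$ the Lagrange basis polynomials for the exact Chebyshev points of that cell.
3. Round these weights to $O(d)$ binary places, with total error at most $2^{-d}$. All other entries are zero.

**Algorithm 1:** $\mathit{Linearize}(c+bF_0)$

> Visit each node $F$ once, children first, and build a vector $\mu_F$ of arithmetic circuit nodes indexed by $T$.
>
> - If $F=a$, set $\mu_F:=\mathit{Spread}(a)$.
> - If $F=\mathit{if}(x,F_h,F_l)$, set $\mu_F:=x\,\mu_{F_h}+(1-x)\,\mu_{F_l}$.
> - If $F=g(F_1,\dots,F_r)$, set
> $$\mu_F:=\sum_{\tau\in T^r}\mu_{F_1}[\tau_1]\cdots\mu_{F_r}[\tau_r]\ \mathit{Spread}(g(\tau)).$$
>
> Return $c+b\sum_{\tau\in T}\tau\,\mu_{F_0}[\tau]$.

Arities are bounded because $\Phi$ is fixed, so this takes time polynomial in $L,d,R,q$. Constraints 1 and 2 make the circuit *decomposable*: the factors of each product mention disjoint sets of variables.

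### 4.3 Other Operations

- **Expectation.** A decomposable circuit computes a multilinear polynomial. Its expectation under a product distribution is its value at $x_i=\Pr[x_i=1]$. Probabilities $0$ and $1$ impose evidence.
- **Conversion to a tensor train.** For an ordered diagram, let $V_i$ list the vectors $\mu_F$ of all nodes that mention only variables after $x_i$. Then $V_n$ is constant, and $V_{i-1}=A_i(x_i)V_i$ for matrices read off from Algorithm 1. This is a tensor train of rank at most $N|T|$.
- **Products and summing out.** Tensor trains in one order are multiplied by taking Kronecker products of their matrices. A variable is summed out by replacing $A_i(x_i)$ with $A_i(0)+A_i(1)$.

## 5 Theoretical Results

### 5.1 Admissible gates

**Theorem 5.1.** *Fix a finite set $\Phi$ of admissible gates. Let $G$ be a diagram over $\Phi$, possibly with standard operations, and let $k\ge1$. In deterministic time polynomial in $L$ and $k$ one can compute:*

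*(a) a decomposable arithmetic circuit within $2^{-k}$ of $G$ at every assignment;*

*(b) the expectation of $G$ within $2^{-k}$, under a rational product distribution given in the input;*

*(c) if $G$ is ordered, a tensor train in the same order within $2^{-k}$ of $G$ at every assignment.*

We will show that the value at the root, as a function of the value at any one node, extends to a complex region that is not too thin.

For $I=[p,p']$ with $p<p'$, let $\Omega_I$ be the complex plane with $(-\infty,p]$ and $[p',\infty)$ removed. The map

$$u_I(z)=\operatorname{Log}\frac{z-p}{p'-z}$$

sends $\Omega_I$ conformally onto the strip $|\operatorname{Im}u|<\pi$. Define the *lens*

$$D_\theta(I)=\{z\in\Omega_I:|\operatorname{Im}u_I(z)|<\theta\},\qquad D_\theta=D_\theta([0,1]).$$

It consists of the points from which $I$ subtends an angle greater than $\pi-\theta$. Consequently, lenses grow with $I$, and invertible real affine maps carry lenses to lenses of the same angle. For $\theta\le\pi/2$, the lens lies in the disc with diameter $I$, and within distance $\theta|I|$ of $I$.

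**Lemma 5.2.** *For each admissible gate there are constants $C\ge1$ and $\theta_0\in(0,1]$ with the following property. Every nonconstant section $\psi$ is strictly monotone. For every interval $I\subseteq[0,1]$ and every $\theta\le\theta_0$, it is holomorphic on $D_\theta(I)$ and*

$$\psi(D_\theta(I))\subseteq D_{\theta(1+C\theta)}(\psi(I)).$$

*Proof.* **Step 1: there are no critical points.** Let $\chi\not\equiv0$ be real analytic near $t_0\in[0,1]$, with $2\chi\chi''\ge3(\chi')^2$ at the nearby points of $[0,1]$. Then $\chi(t_0)\ne0$. Otherwise $\chi$ has a leading term $a(t-t_0)^j$ with $j\ge1$, and $2\chi\chi''-3(\chi')^2$ has the negative leading term

$$-a^2j(j+2)(t-t_0)^{2j-2}.$$

Taking $\chi=\psi'$ proves strict monotonicity.

**Step 2: a uniform bound.** We claim that there are $\varepsilon>0$ and $C_1$ such that every nonconstant section satisfies

$$\psi'\ne0\quad\text{and}\quad|\psi''/\psi'|\le C_1 \tag{2}$$

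on the complex $\varepsilon$-neighborhood $U$ of $[0,1]$. For a univariate gate this follows from Step 1. In general the sections may approach a constant, so more is needed.

Write $\chi(t,s)=\partial_t\varphi(t,s)$, where $s$ lists the other arguments. Near a point $(t_0,s_0)$ of the cube, expand

$$\chi(t,s)=\sum_{j\ge0}a_j(s)(t-t_0)^j.$$

Rings of holomorphic germs are Noetherian, so some $a_0,\dots,a_e$ generate the ideal of all the $a_j$. In the local ring at $(t_0,s_0)$, with maximal ideal $\mathfrak m$, we then have $\chi\in(a_0,\dots,a_e)+\mathfrak m^\nu$ for every $\nu$. Krull's intersection theorem gives $\chi\in(a_0,\dots,a_e)$. Hence there is a constant $M$ such that

$$|\chi(t,s)|\le M A(s),\qquad A(s)=\max_{j\le e}|a_j(s)|,$$

for $t$ in a fixed disc about $t_0$ and $s$ near $s_0$.

There is also $\gamma>0$ such that $|a_0(s)|\ge\gamma A(s)$ for all $s$ in the real cube near $s_0$. Otherwise, choose such points $s_\nu\to s_0$ with $|a_0(s_\nu)|<A(s_\nu)/\nu$. By Montel's theorem, a subsequence of $\chi(\cdot,s_\nu)/A(s_\nu)$ converges locally uniformly. The limit vanishes at $t_0$, has a Taylor coefficient of modulus one, and satisfies the inequality of Step 1. This is a contradiction.

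For these $s$, a nonconstant section has $A(s)>0$. The function $\chi(\cdot,s)/a_0(s)$ is then bounded by $M/\gamma$ on the disc and equals $1$ at its center. On a smaller fixed disc it has modulus at least $1/2$ and bounded derivative. Covering the cube by finitely many such neighborhoods proves (2).

**Step 3: strip coordinates.** Shrink $\varepsilon$ so that $\varepsilon\le1$ and $C_1\varepsilon\le1$. Multiply $\psi$ by a real constant so that $\psi'(0)=1$. By (2), on $U$ we have

$$|\arg\psi'|\le1,\qquad e^{-2C_1}\le|\psi'|\le e^{2C_1}.$$

Since $U$ is convex, each divided difference $\psi[z,z']=(\psi(z')-\psi(z))/(z'-z)$ is an average of values of $\psi'$. Its modulus is therefore bounded above, and its real part is bounded below by a positive constant. So

$$E(z)=\operatorname{Log}\psi[p,z]-\operatorname{Log}\psi[z,p']$$

is holomorphic and bounded on $U$, uniformly in $\psi$ and $I=[p,p']$.

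For $|\operatorname{Im}u|<\varepsilon$, put $z=u_I^{-1}(u)\in U$ and $\Psi(u)=u+E(z)$. Then

$$e^{\Psi(u)}=\frac{\psi(z)-\psi(p)}{\psi(p')-\psi(z)}. \tag{3}$$

Cauchy's estimate, applied to the bounded function $\Psi(u)-u$, gives a uniform constant $C\ge1$ with $|\Psi''|\le C$ on $|\operatorname{Im}u|\le\varepsilon/2$.

**Step 4: $0<\Psi'\le1$ on the real axis.** The function $w=(\psi')^{-1/2}$ is concave on $[0,1]$, because

$$w''=-\tfrac14(\psi')^{-5/2}\bigl(2\psi'\psi'''-3(\psi'')^2\bigr)\le0 .$$

Fix $z\in(p,p')$, and let $\ell\ge w>0$ be the tangent line of $w$ at $z$. Integrating $\psi'\ge\ell^{-2}$ gives

$$\psi(z)-\psi(p)\ge\frac{z-p}{\ell(p)\ell(z)},\qquad \psi(p')-\psi(z)\ge\frac{p'-z}{\ell(z)\ell(p')}.$$

Since $\psi'(z)=\ell(z)^{-2}$ and $\ell$ is affine,

$$\frac{\psi'(z)}{\psi(z)-\psi(p)}+\frac{\psi'(z)}{\psi(p')-\psi(z)}
\le\frac1{\ell(z)}\left(\frac{\ell(p)}{z-p}+\frac{\ell(p')}{p'-z}\right)
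=\frac1{z-p}+\frac1{p'-z}.$$

The left side is $d\Psi/dz$, which is positive, and the right side is $du/dz$. This proves the claim.

Finally, take $\theta_0=\min(\varepsilon/2,1/C)$. For real $u$ and $|y|<\theta\le\theta_0$, Taylor's theorem gives

$$|\operatorname{Im}\Psi(u+iy)|\le|y|+Cy^2<\theta(1+C\theta)<\pi .$$

By (3), $\Psi$ is then the strip coordinate of $\psi(z)$ for the interval $\psi(I)$. The lemma follows. ∎

A *context* is a composition of at most $N$ sections of operations of the diagram. By Constraint 3, it maps $[0,1]$ into itself.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, there are $\theta=\Omega(1/N)$ and an integer $K=O(NL)$ such that every context $H$ is $2^K$-Lipschitz on $[0,1]$ and extends holomorphically to $D_\theta$ with $|H|\le1$.*

*Proof.* Each section is $2^{O(L)}$-Lipschitz. For operations over $\Phi$ this holds because the gates are fixed. For standard operations, the denominator or the argument of the logarithm attains its minimum at a vertex, so that minimum is at least $2^{-O(L)}$. This gives $K$.

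If one of the sections is constant, then so is $H$. Assume that none is.

A nonconstant section of a standard operation is strictly monotone on $[0,1]$ and sends nonreal points to nonreal points. It therefore maps $\Omega_{[0,1]}$ holomorphically into $\Omega_J$, where $J\subseteq[0,1]$ is its range. In strip coordinates it is a self-map of the strip preserving the real axis. By the Schwarz–Pick lemma, it does not increase hyperbolic distance to that axis. This distance is an increasing function of $|\operatorname{Im}u|$, so the section maps every $D_\alpha$ into itself.

Take $C$ and $\theta_0$ valid for all gates of $\Phi$ and the identity. By Lemma 5.2 and the properties of lenses, every other section maps $D_\alpha$ into $D_{\alpha(1+C\alpha)}$ for $\alpha\le\theta_0$.

Put $\theta=\min(\theta_0/2,\,1/(4CN))$. While the angle is at most $2\theta$, each section multiplies it by at most $1+1/(2N)$. Since $(1+1/(2N))^N<2$, it stays below $2\theta$. Thus $H(D_\theta)\subseteq D_{2\theta}$, which lies in the unit disc. ∎

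*Proof of Theorem 5.1.* Take $q=\lceil4/\theta\rceil$ and $R=K+d$, with $d$ chosen below.

**Error at one node.** On each cell, every context $H$ is within $2^{-d}$ of a polynomial of degree at most $d$. On the two end cells a constant suffices, by the Lipschitz bound. Any other cell, with center $t$ and length $h$, has $h\le\min(t,1-t)/q$. For $|z-t|\le h$ we get

$$|\arg z|+|\arg(1-z)|\le2\arcsin(1/q)\le\pi/q<\theta .$$

So this disc lies in $D_\theta$. By Cauchy's estimate, the Taylor remainder on the cell is at most $\sum_{j>d}2^{-j}=2^{-d}$.

For $d+1$ Chebyshev points, the absolute values of the Lagrange weights sum to at most $1+\frac2\pi\ln(d+1)\le d$ [19, Theorem 15.2]. The interpolation error is therefore at most $(d+1)2^{-d}$. Rounding $y$ adds at most $2^{-d}$, rounding the weights adds at most $2^{-d}$, and rounding the points adds at most $(d+1)2^{-d}$. Hence, for every context $H$ and every $y\in[0,1]$,

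$$\|\mathit{Spread}(y)\|_1\le d+1,\qquad
\Bigl|H(y)-\sum_{\tau}\mathit{Spread}(y)[\tau]\,H(\tau)\Bigr|\le(2d+4)2^{-d}. \tag{4}$$

**Total error.** Fix an assignment. Resolve the decision nodes and unfold what remains into a tree of operations and constants. By Constraint 2 and induction, the tree of a subdiagram with $j$ variables has at most $\max(1,j)$ leaves. The whole tree therefore has at most $N^2$ vertices.

Process the vertices children first. Throughout, maintain a signed combination of trees in which the processed subtrees have been replaced by grid points. In each such tree, the next vertex has some value $y\in[0,1]$. Replace that vertex by each $\tau\in T$, with weight $\mathit{Spread}(y)[\tau]$.

All values off the path from this vertex to the root are real numbers in $[0,1]$. The root value is thus a context applied to the value at the vertex, and (4) applies. After $j$ steps, the absolute weights sum to at most $(d+1)^j$. By distributivity, the value of the final combination is $\sum_\tau\tau\,\mu_{F_0}[\tau]$. The output error is therefore at most

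$$|b|\,N^2(d+1)^{N^2}(2d+4)\,2^{-d}.$$

This is at most $2^{-k}$ for some $d$ polynomial in $L$ and $k$, which proves (a).

Parts (b) and (c) follow from Section 4.3, and the arithmetic can be done exactly. Indeed, at Boolean points the entries of each $\mu_F$ have absolute value at most $(d+1)^{N^2}$ and a common denominator $2^{O(dN^2)}$. By multilinearity, their values at the given rational probabilities also have polynomial length. The matrices in (c) involve products of at most $N$ matrices of $\mathit{Spread}$ weights. ∎

### 5.2 All other gates

**Theorem 5.4.** *Suppose that $\Phi$ contains a gate that is not admissible.*

*(a) Given a chain over $\Phi$ and $k$ in unary, computing its uniform mean within $2^{-k}$ is #P-hard under polynomial-time Turing reductions.*

*(b) There is a polynomial $k(n)$ such that, for infinitely many $n$, some ordered diagram over $\Phi$ with $n$ variables and polynomial bit length has the following property. Every tensor train within $2^{-k(n)}$ of it at all assignments, in any variable order, has rank $2^{\Omega(\sqrt n)}$.*

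Neither part uses the standard operations. Both follow from the next lemma.

**Lemma 5.5.** *Under this assumption there is a constant $J$ with the following property. Given integers $w_0,\dots,w_n$ in binary and $k$ in unary, one can compute in polynomial time chains $F_1,\dots,F_J$ and rationals $\lambda_0,\dots,\lambda_J$ such that, for all $x\in\mathbb B^n$,*

$$\Bigl|\lambda_0+\sum_{j=1}^J\lambda_jF_j(x)-\mathbf 1\Bigl[\sum_{i=1}^nw_ix_i\ge w_0\Bigr]\Bigr|\le2^{-k}.$$

*Proof.* Put

$$W=1+\sum_{i=0}^n|w_i|,\qquad y(x)=\frac1W\Bigl(\sum_{i=1}^nw_ix_i-w_0+\frac12\Bigr).$$

Then $1/(2W)\le|y|\le1$, and the indicator equals $\mathbf 1[y>0]$. Any rational affine function of $y$ with values in $[0,1]$ is additive in $x$, so it has a chain of polynomial length with affine operations.

**Case 1: the gate is analytic and violates (1).** Violation is an open condition. We can therefore choose a section $\psi$ with rational fixed arguments, and an interior point $t_0$, such that $\psi'(t_0)\ne0$ and (1) fails at $t_0$. Write

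$$\kappa(v)=\frac{\psi(t_0+v)-\psi(t_0)}{\psi'(t_0)}=v+a_2v^2+a_3v^3+O(v^4).$$

The failure of (1) says that $\sigma=2(a_2^2-a_3)$ is positive. Composing $\kappa$ with its reflection cancels the quadratic term:

$$-\kappa(-\kappa(v))=v-\sigma v^3+O(v^4).$$

For small fixed $\delta>0$, consider

$$\Gamma_0(v)=-(1+\sigma\delta^2/2)\,\kappa(-\kappa(v))\qquad\text{on }[-\delta,\delta].$$

Its derivative is positive, $\Gamma_0(0)=0$, $\Gamma_0'(0)>1$, and $\Gamma_0(\pm\delta)=\pm(\delta-\sigma\delta^3/2)+O(\delta^4)$.

Rescale $[-\delta,\delta]$ to $[0,1]$. We obtain a map $\Gamma=B_3\circ\psi\circ B_2\circ\psi\circ B_1$, with affine $B_i$, such that:

- both arguments of $\psi$ stay in $(0,1)$;
- $\Gamma'>0$ on $[0,1]$;
- $\Gamma(t)-t$ has signs $+,-,+,-$ at four points $0<s<s'<1$.

These conditions are strict, so they survive replacing the $B_i$ by nearby rational maps. The nonconstant analytic function $\Gamma(t)-t$ has finitely many critical values. After a further small rational shift of $B_3$, all its zeros are simple.

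The map $\Gamma$ is a composition of two legal operations. To see this, note that $\Gamma([0,1])\subset(0,1)$. Choose a rational interval $[c',c'+b']\subset(0,1)$ containing $B_2\psi B_1([0,1])$, close enough to it that $B_3\psi$ maps the interval into $[0,1]$. The operations are

$$g_1(t)=\frac{B_2\psi B_1(t)-c'}{b'},\qquad g_2(t)=B_3\psi(c'+b't).$$

By the sign pattern, $\Gamma$ has consecutive fixed points $z_-<z_0<z_+$ with $\Gamma(t)<t$ on $(z_-,z_0)$ and $\Gamma(t)>t$ on $(z_0,z_+)$. Both intervals are invariant, since $\Gamma$ is increasing. The fixed points depend only on the gate. Being simple zeros, they can be computed by bisection in time polynomial in the number of bits.

Simplicity also gives $\gamma>0$ with $\Gamma(t)-t\ge\gamma(t-z_0)(z_+-t)$ on $(z_0,z_+)$. Each application of $\Gamma$ therefore multiplies the ratio $(t-z_0)/(z_+-t)$ by at least

$$\frac{1+\gamma(z_+-t)}{1-\gamma(t-z_0)}\ \ge\ 1+\gamma(z_+-z_0).$$

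The symmetric statement holds on $(z_-,z_0)$.

Fix a positive rational $\eta<\frac12\min(z_0-z_-,\,z_+-z_0)$, and compute a rational $a$ within $\eta/(4W)$ of $z_0$. The point $a+\eta y$ lies in $(z_-,z_+)$, at distance at least $\eta/(4W)$ from $z_0$, on the side given by the sign of $y$. Thus, for some $\nu=O(k+\log W)$, the iterate $\Gamma^\nu$ satisfies

$$\left|\frac{\Gamma^\nu(a+\eta y)-z_-}{z_+-z_-}-\mathbf 1[y>0]\right|\le2^{-k-1}.$$

Take $J=1$ and $F_1=\Gamma^\nu(a+\eta y)$, and approximate the two coefficients by rationals.

**Case 2: the gate is not analytic.** Then it is univariate, and at some rational breakpoint $p\in(0,1)$ its two analytic pieces have different derivatives of some order $e\ge1$. Call these derivatives $\alpha_-$ and $\alpha_+$.

For small rational $\eta>0$, put $h=\eta/(4We)$. The points $p+\eta y+jh$, for $0\le j\le e$, lie within $2\eta$ of $p$, on the side given by the sign of $y$. By the mean value theorem for finite differences,

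$$h^{-e}\sum_{j=0}^e(-1)^{e-j}\binom ej\varphi(p+\eta y+jh)=\alpha_{\operatorname{sign}y}+O(\eta),$$

with a constant that depends only on $\varphi$. After a fixed affine rescaling of $\varphi$ into $[0,1]$, each evaluation of $\varphi$ here is a chain. The same formula at $y=\pm1$ approximates $\alpha_\pm$. Subtract the approximation of $\alpha_-$, divide by that of $\alpha_+-\alpha_-$, and take $\eta=2^{-k-O(1)}$. This proves the lemma with $J=e+1$. ∎

*Proof of Theorem 5.4.* (a) Counting the Boolean solutions of one linear inequality with binary integer coefficients is #P-hard [20]. Apply Lemma 5.5 with $k=n+3$. The $\lambda_j$ have polynomial length, so polynomially many bits of the means of the $F_j$ determine the fraction of solutions within $2^{-n-2}$. Rounding gives the count.

(b) There are threshold functions on $n$ variables whose ordered binary decision diagrams have size $2^{\Omega(\sqrt n)}$ in every order [21]. Every threshold function has integer weights of $O(n\log n)$ bits [22]. Apply Lemma 5.5 to such a function with $k=n+3$. Join the $J$ chains into one ordered diagram, using $J-1$ new variables to select among them.

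Suppose that a tensor train of rank $w$ approximates this diagram within $2^{-n-3}/(1+\sum_j|\lambda_j|)$. Fix the selectors and take the linear combination. This gives a tensor train of rank at most $Jw+1$ within $2^{-n-2}$ of the threshold function.

In the induced order, some cut matrix of the threshold function has $M+1$ distinct rows, where $2^{\Omega(\sqrt n)}\le M\le2^n$. The supports of these rows are nested. So there is an $M\times M$ submatrix with ones on and below the diagonal and zeros above it. Its inverse has $\infty$-norm at most $2$, while the approximation perturbs it by a matrix of $\infty$-norm at most $1/4$. The perturbed submatrix is therefore invertible, and $Jw+1\ge M$. ∎

### 5.3 Projective ADDs

**Corollary 5.6.** *Let $\varphi$ be a strictly monotone univariate gate that is not a Möbius map. Then either $\varphi$ is not admissible, or the restriction of $\varphi^{-1}$ to any nondegenerate closed rational interval is a gate that is not admissible. Hence Theorem 5.4 applies to diagrams that may use both maps.*

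*Proof.* Suppose that $\varphi$ is admissible. Then $\varphi'\ne0$, so its inverse is analytic and is computable in polynomial time by bisection. The Schwarzian vanishes identically only for Möbius maps. Thus $S\varphi>0$ except at finitely many points. The identity $(S\varphi^{-1})\circ\varphi=-S\varphi/(\varphi')^2$ completes the proof. ∎

**Theorem 5.7.** *Let $p_i$ be the $i$-th prime, and consider the logistic CPT*

$$f(x)=\frac1{1+\prod_{i=1}^np_i^{x_i}}.$$

*In every variable order, its PADD has $n$ decision nodes, its AADD has at least $2^{\lfloor n/2\rfloor}-1$, and every exact tensor train has rank at least $2^{\lfloor n/2\rfloor}$.*

*Proof.* After a prefix is assigned, $f$ becomes $1/(1+AB)$, where $A>0$ is a constant and $B$ is the product over the remaining variables. This equals $m_{1/A}(1/(1+B))$. By Lemma 2.1, each level has one PADD node.

At the middle cut, unique factorization makes the values of $A$ distinct, and likewise those of $B$. After scaling its rows, the cut matrix is the Cauchy matrix with entries $1/(A^{-1}+B)$, which has full rank $2^{\lfloor n/2\rfloor}$. In an AADD, every row is a linear combination of the constant function and the function at one decision node. Both bounds follow. ∎

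## 6 Applications

### 6.1 Basic operations

Table 1 is obtained by checking (1). Each function is taken on a fixed compact box that avoids its poles and branch points. The two functions with kinks are taken on an interval with $0$ in its interior.

| | Polynomial time | #P-hard |
|---|---|---|
| Powers | $t^a$ for rational $\lvert a\rvert\le1$ | $t^a$ for rational $\lvert a\rvert>1$ |
| Other univariate gates | Möbius maps, $\ln t$, $\ln\frac t{1-t}$, $\tan t$ | $e^t$, $\frac1{1+e^{-t}}$, $\arctan t$, $\lvert t\rvert$, $\max(t,0)$ |
| Bivariate gates | $s+t$, $st$, $s/t$, $\frac{st}{s+t}$, $\sqrt{st}$ | $\sqrt{s^2+t^2}$, $\ln(e^s+e^t)$ |

*Table 1: Complexity of computing $k$ bits of the mean.*

All gates in the first column may be used together. The sigmoid is hard because a diagram may nest it. A logistic CPT with rational odds ratios needs only a Möbius map applied to a product.

### 6.2 Bayes nets

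Say that a factor *spans* a cut of the variable order if it mentions variables on both sides.

**Corollary 6.1.** *Consider ordered diagrams as in Theorem 5.1, with a common order and total length $L$, such that at most $w\ge1$ of them span any cut. Their product, summed over any set of variables, can be approximated everywhere within $2^{-k}$ by a tensor train computable in time $(L+k)^{O(w)}$.*

*If the diagrams are PADDs for the CPTs of a Bayes net, then the probability of any partial assignment, given evidence of positive probability, can be computed within $2^{-k}$ in the same time.*

*Proof.* Convert each factor to a tensor train on the interval of the order between its first and last variables. At each cut, at most $w$ of these have dimension greater than one, so their product has rank $(L+k)^{O(w)}$. Multiplication and summation magnify the errors by at most $2^{\operatorname{poly}(L)}$, which polynomially many extra bits absorb.

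A PADD value is obtained by multiplying $2\times2$ rational matrices along a path. Every nonzero joint probability is therefore at least $2^{-\operatorname{poly}(L)}$. Dividing by the probability of the evidence again costs only polynomially many bits. ∎

For example, this gives polynomial-time inference with any number of independent causes and a fixed number of logistic or noisy-or findings, with odds ratios and probabilities in binary. Every cause may be a parent of every finding.

### 6.3 Entropy and divergence

**Corollary 6.2.** *Let $P$ and $Q$ be strictly positive distributions given as rational AADDs or PADDs in a common order. The entropy of $P$ and the divergence $\mathrm{KL}(P\|Q)$ can be computed within $2^{-k}$ in time polynomial in $L$ and $k$.*

*Proof.* Write $Q=c+bF$, where $F$ includes the root map $m_\lambda$ and $c=\min Q>0$. One standard logarithm operation, with a rational rescaling, gives an ordered diagram for $\ln Q$. The same holds for $\ln P$. Apply Corollary 6.1 with $w=2$ to $P\ln P$ and $P\ln Q$. ∎

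## 7 Concluding Remarks

For the gates and normalized diagrams of Section 2, analyticity together with inequality (1) separates polynomial-time marginalization from #P-hardness. The tractable side includes operations that do not commute with expectation, and functions whose exact tensor trains are exponentially large. When univariate labels must be closed under inversion, it ends at the Möbius maps, and the PADD is the corresponding canonical diagram.

We have not optimized the polynomial in Theorem 5.1 and report no experiments. The lower bound uses negative multipliers and concerns exponentially small error. The classification for positive multipliers alone, and the one for a fixed relative error, remain open.
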